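# An order-free modified signed root and its continuity correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate signed root of the likelihood ratio statistic used in saddlepoint approximations depends on the order of the coordinates. We take a root that does not, and derive its $r^*$ adjustment. For continuous variables, the adjusted root is within $O(n^{-3/2})$ of the optimal transport map from the sample mean to the standard normal law, uniformly over large deviations, and this map has a complete asymptotic expansion. For lattice variables, we find the position and shape of the set of normal vectors assigned to each lattice point. The continuity factor $2\sinh(\tau/2)/\tau$ becomes the moment generating function of a Voronoi cell, and the optimal coupling satisfies the Komlós–Major–Tusnády quantile inequality in every dimension. Conditional distributions are also covered.

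## 1. Introduction

Let $\bar X$ be the average of $n$ independent copies of a random vector $X$ in $\mathbb R^d$, with mean zero and nonsingular covariance matrix $\Sigma$. Assume that the set where the cumulant generating function $K$ is finite is open, and put $I(x)=\sup_\tau\{\tau\cdot x-K(\tau)\}$. A signed root of the likelihood ratio statistic is a smooth vector $w(x)$ with $|w|^2=2I$. We construct a modified signed root that does not depend on the order of the coordinates, identify the exact transformation that it approximates, and find its continuity correction.

For $d=1$, Barndorff-Nielsen [2] and Jensen [15] studied
$$r^*=\sqrt n\,w+\frac1{\sqrt n\,w}\log\frac{\rho(\tau)\sqrt{K''(\tau)}}{w},\qquad K'(\tau)=x,\tag{1.1}$$
which is within $O(n^{-3/2})$ of the normal score $\Phi^{-1}(P(\bar X\le x))$. For continuous variables, $\rho(\tau)=\tau$. For unit lattice variables, $x$ is taken midway between possible values and $\rho(\tau)=2\sinh(\tau/2)$, as in Daniels [10]. Skovgaard [25] treated conditional distributions.

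Kolassa and Li [17] based multivariate tail approximations on a vector $\hat w$ of signed roots for nested models, of the kind studied by Bickel and Ghosh [5]. They handled lattices through the product $\prod_j\rho(\tau_j)$, and remarked that $\hat w$ changes when the coordinates are reordered. Kolassa and Robinson [18] gave an order-free $r^*$ formula, but for the scalar $I(\bar X)$ only. This leaves the question of what (1.1), including $\rho$, should become for an order-free vector.

Brenier [6] and McCann [21] supplied an order-free version of the normal score: the gradient of a convex function carrying one law to another. Chernozhukov *et al.* [9] used such maps to define multivariate quantiles. La Vecchia, Ronchetti and Ilievski [20] related exponential tilting to the dual transport problem, and de Valk and Segers [11] found tail limits of transport maps under regular variation.

Komlós, Major and Tusnády [19] proved a pointwise inequality for the quantile coupling of a univariate sum with a normal variable. Carter and Pollard [8] refined its binomial case. The multivariate couplings of Einmahl [12] and Zaitsev [26] use successive conditional quantiles, and so again require an order.

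Berman [4] obtained an $L^2$ error of order $h^{1/2}$ for optimal transport discretized at mesh $h$. Nochetto and Zhang [23] gave pointwise rates for a related Dirichlet problem, and Goldman, Huesmann and Otto [13] gave local estimates for transport to Lebesgue measure. These results concern a fixed target density. In our problem the relevant region has exponentially small probability, and the target density changes by a constant factor across a single cell.

The answer is as follows. There is a unique convex $u$ with $u(0)=0$ and $|\nabla u|^2=2I$. Put $w=\nabla u$, $H=u''$ and $\tau=\nabla I$, and let $x_t$ solve $\dot x_t=-w(x_t)$ with $x_0=x$. The modified root is
$$r^*=\sqrt n\,w+\frac{\nabla u_1}{\sqrt n},\qquad u_1(x)=\int_0^\infty\Big\{\log\det H+\tfrac12\log\det K''(\tau)+\kappa\Big\}(x_t)\,dt.\tag{1.2}$$
For continuous variables, $\kappa=0$. For unit lattice variables,
$$\kappa(x)=\log\int_{\mathcal V(x)}e^{\tau(x)\cdot y}\,dy,\tag{1.3}$$
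where $\mathcal V(x)$ is the Voronoi cell of $\mathbb Z^d$ in the metric $H(x)$:
$$\mathcal V(x)=\{y:\ y^{\mathrm T}H(x)y\le (y-k)^{\mathrm T}H(x)(y-k)\ \text{ for all }k\in\mathbb Z^d\}.$$
In the continuous case, the optimal map from $\bar X$ to the standard normal law is $r^*+O(n^{-3/2})$ (Theorem 3.1). In the lattice case, it assigns to the point $x$ the set $r^*(x)+n^{-1/2}\{H(x)\mathcal V(x)+o(1)\}$ (Theorem 3.2). These two theorems are the main results.

The function $u$ is familiar in other settings. It is the Agmon distance of semiclassical analysis [14], its convex theory goes back to Rockafellar [24], and Moncrief, Marini and Maitra [22] proved its global smoothness for convex potentials on $\mathbb R^d$ and integrated correction terms along its flow. Our error bounds adapt three classical devices: Aleksandrov's comparison of gradient images, De Giorgi's truncation, and the translation argument of Choquet and Deny.

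Section 2 sets up a common framework and constructs $w$. Section 3 proves the main theorems. Section 4 treats conditional distributions, and Section 5 gives three examples.

## 2. Multivariate extension of the signed root

We use assumptions that cover unconditional and conditional laws together. Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$. Smooth means $C^\infty$, and $C^{1,1}$ means that the gradient is locally Lipschitz.

Let $\Omega\subset\mathbb R^d$ be open and convex, with $0\in\Omega$. Let $I$ be smooth on $\Omega$, with positive definite Hessian and minimum $I(0)=0$. Write $\tau=\nabla I$, and assume that $|\tau(x)|\to\infty$ as $x$ tends to any point of $\partial\Omega$.

Let $\mu_n$ be probability measures with
$$\limsup_{n}\frac1n\log\int e^{n\tau(x)\cdot(y-x)}\mu_n(dy)\le-I(x),\qquad x\in\Omega.\tag{2.1}$$
In the *continuous case*, $\mu_n$ has a density $f_n$. In the *lattice case*, $\mu_n$ is carried by a translate $\Lambda_n$ of $n^{-1}\mathbb Z^d$, and $f_n(x)=n^d\mu_n\{x\}$ for $x\in\Lambda_n$. In both cases we assume that there are smooth $a_j$ such that, for every $N$ and uniformly on compact subsets of $\Omega$,
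$$f_n(x)=\Big(\frac n{2\pi}\Big)^{d/2}\exp\Big\{-nI(x)+\sum_{j=0}^{N-1}\frac{a_j(x)}{n^j}+O(n^{-N})\Big\}.\tag{2.2}$$

For the law of $\bar X$, take $\Omega$ to be the interior of the convex hull of the support of $X$. The properties of $I$ are standard [1, Chapter 9], and (2.1) is an equality. Formula (2.2) is the classical saddlepoint expansion [3, 16], with $a_0=-\frac12\log\det K''(\tau)$. It holds if $X$ has a bounded density. It also holds if $X$ lies in a translate of $\mathbb Z^d$ and the differences of its possible values generate $\mathbb Z^d$.

By (2.1) and Markov's inequality,
$$\mu_n\{y:\tau(x)\cdot(y-x)>s\}\le e^{-n(I(x)+s)+o(n)}.\tag{2.3}$$
Take $\tau(x)$ to be small multiples of $\pm e_1,\dots,\pm e_d$. It follows that the mass outside any neighborhood of $0$ is exponentially small, and that the exponential rate for $\{|y|>M\}$ tends to infinity with $M$. Since the total mass is one, $a_0(0)=\frac12\log\det I''(0)$.

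Let $\gamma_n$ be the normal law with mean zero and covariance $n^{-1}\mathrm{Id}$. By [21], there is a convex function $\psi_n$ on $\mathbb R^d$, unique up to a constant, whose gradient carries $\gamma_n$ to $\mu_n$. This gives the optimal coupling for quadratic cost. Let $U_n$ be the convex conjugate of $\psi_n$, and let $T_n=\partial U_n$ be its subdifferential. Thus $p\in T_n(x)$ exactly when $x$ maximizes $p\cdot y-U_n(y)$ over $y$. For almost every $p$ the only maximizer is $\nabla\psi_n(p)$, so for Borel sets $A$,
$$\mu_n(A)=\gamma_n(T_n(A)).\tag{2.4}$$
In the lattice case, passing to limits shows that every $p$ has a maximizer in $\Lambda_n$. The multivariate normal score is $\sqrt n\,T_n$.

We now construct the root. A proof is included because $I$ may remain bounded near $\partial\Omega$.

**Lemma 2.1.** *There is exactly one convex $C^2$ function $u$ on $\Omega$ with $u(0)=0$ and $|\nabla u|^2=2I$. It is smooth, and $H=u''$ is positive definite. With $w=\nabla u$, the solutions of $\dot x_t=-w(x_t)$ that start in a compact subset of $\Omega$ remain in a compact subset of $\Omega$ and tend to $0$.*

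**Proof.** Consider the system $\dot x=-p$, $\dot p=-\tau(x)$ on $\Omega\times\mathbb R^d$. The origin is a hyperbolic equilibrium with $d$ stable directions. Its stable manifold $\mathcal M$ is a smooth immersed $d$-manifold, on which $|p|^2=2I(x)$ by conservation of energy.

Tangent vectors $(\xi,\eta)$ and $(\xi',\eta')$ at a point of $\mathcal M$ tend to zero under the linearized flow. Hence
$$\xi\cdot\eta'=\int_0^\infty\{\eta_t\cdot\eta'_t+\xi_t^{\mathrm T}I''(x_t)\xi_t'\}\,dt .$$
The same computation gives $(x-x')\cdot(p-p')>0$ for distinct points of $\mathcal M$. So $\mathcal M$ is the graph of a smooth map $w$ on an open set $\Omega'\subset\Omega$, with symmetric positive definite Jacobian $H$. Along a path, $\dot w=-Hw$, so $|w|$ and $I$ decrease. Therefore
$$x\cdot w(x)=\int_0^\infty\{|w(x_s)|^2+x_s\cdot\tau(x_s)\}\,ds\ \ge\ 2tI(x_t).\tag{2.5}$$

We show that $\Omega'$ is closed in $\Omega$. Let $x^m\in\Omega'$ tend to $x\in\Omega$. The paths $x^m_t$ have bounded speed, so a subsequence converges locally uniformly to a path $x_t$ in $\overline\Omega$.

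Suppose that $x_s=b\in\partial\Omega$ for some $s>0$. Let $\mathcal N$ be the set of unit outer normals at $b$, and let $\nu_0$ be the shortest vector in its convex hull. Since $\nu\cdot b>0$ on $\mathcal N$, we have $\nu_0\ne0$, and $\nu_0\cdot\nu\ge|\nu_0|^2$ on $\mathcal N$. As $y\to b$, all limit points of $\tau(y)/|\tau(y)|$ lie in $\mathcal N$, because $\tau(y)\cdot(z-y)\le I(z)$ for $z\in\Omega$. Thus $\nu_0\cdot\ddot x^m_t=\nu_0\cdot\tau(x_t^m)\ge1$ for $t$ near $s$ and large $m$. Then $\nu_0\cdot x_t$ is strictly convex near $s$ and has a maximum at $s$, which is impossible.

So the limit path stays in $\Omega$ and solves the system. It tends to the origin by (2.5), and so $x\in\Omega'$. Hence $\Omega'=\Omega$, and $w$ is a gradient because $H$ is symmetric. The compactness assertion also follows from (2.5).

Finally, let $v$ be another convex $C^2$ solution. Then $v''\nabla v=\tau$, so the graph of $\nabla v$ is invariant under the system. Along $\dot y=-\nabla v(y)$, the norm $|y|$ decreases and $\int 2I(y_t)\,dt\le v(y_0)$. Paths starting near $0$ therefore tend to $0$, and $\nabla v=w$ near $0$. By invariance, the graph of $\nabla v$ contains all of $\mathcal M$. $\square$

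Differentiation gives $Hw=\tau$ and $H(0)^2=I''(0)$, so $\log\det H(0)=a_0(0)$. By uniqueness, $w$ is equivariant under orthogonal maps, including permutations of the coordinates. Completing a square shows that $u(x)$ is the minimum of the convex functional $\int_0^\infty\{|\dot y|^2/2+I(y)\}\,dt$ over paths from $x$ to $0$.

For $f$ with $f(0)=0$, define
$$Sf(x)=\int_0^\infty f(x_t)\,dt,\qquad\text{so that}\qquad w\cdot\nabla Sf=f.\tag{2.6}$$
The eigenvalues of $H$ are bounded below on compact sets. The variational equations then show, by induction on the order, that $x_t$ and all its derivatives in $x$ decay exponentially, locally uniformly. So $S$ preserves smoothness and the class $C^{1,1}$.

Call $f$ *regular* if it is $C^{1,1}$ and $f''(x)=M+O(|x|)$ almost everywhere near $0$, for a constant matrix $M$. The operator $S$ also preserves regularity. Indeed, after subtracting a quadratic polynomial, we may assume that $\nabla f$ vanishes at $0$ and has Lipschitz constant $O(\delta)$ on $\{|x|\le\delta\}$. Since $|x_t|\le|x|$, the gradient of $f(x_t)$ has Lipschitz constant $O(\delta e^{-ct})$ there.

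Next we relate $w$ to the root of [17]. For the sample mean, let $I_j(x_j,\dots,x_d)$ be the minimum of $I$ over $x_1,\dots,x_{j-1}$, and put $I_{d+1}=0$. The minimum is attained at the fitted mean of the submodel $\tau_1=\dots=\tau_{j-1}=0$. The root of [17] is
$$\hat w_j=\operatorname{sign}(\partial_jI_j)\sqrt{2(I_j-I_{j+1})}.$$
Choosing an order turns out to be the same as choosing widely separated units of measurement. Carlier, Galichon and Santambrogio [7] proved the analogous statement for transport maps.

**Proposition 2.2.** *Let $A=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^d)$, and let $w^\lambda(x)$ be the root of Lemma 2.1 for $AX$, evaluated at $Ax$. Then $w^\lambda(x)\to\hat w(x)$ as $\lambda\to\infty$.*

**Proof.** We have $|w^\lambda|^2=2I$ and $\lambda^iw^\lambda_i=\partial_iu^\lambda$, where $u^\lambda$ has positive definite Hessian. We show, by downward induction on $j$, that $w^\lambda_j\to\hat w_j$ locally uniformly on each slice with $x_{j+1},\dots,x_d$ fixed.

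On such a slice, $\sum_{i>j}(w_i^\lambda)^2\to2I_{j+1}$. The convex functions $\lambda^{-j}u^\lambda$ have locally bounded gradients on the slice, and their first $j-1$ partial derivatives tend to zero. Up to constants, any subsequential limit is a convex function $g(x_j)$.

Fix $x_j$ where $g$ is differentiable. Locally uniformly in $x_1,\dots,x_{j-1}$, we have $w^\lambda_j\to g'(x_j)$ and
$$\sum_{i<j}(w_i^\lambda)^2\to2(I-I_{j+1})-g'(x_j)^2 .$$
If $j>1$, the right side has a strict minimum, so the left side has local minimizers converging to its minimizer. The left side vanishes at these points, because $(\partial_lw_i^\lambda)_{i,l<j}$ is nonsingular. Hence $g'^2=2(I_j-I_{j+1})=\hat w_j^2$. For $j=1$ this is immediate.

Now $g'$ is nondecreasing, while $\hat w_j$ is continuous and strictly increasing in $x_j$ and changes sign. Thus $g'=\hat w_j$. The limit is $C^1$, so the gradients converge locally uniformly. $\square$

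The proofs in Section 3 need a preliminary estimate, without a rate.

**Lemma 2.3.** *$U_n-U_n(0)\to u$ locally uniformly on $\Omega$.*

**Proof.** We compare exponential rates under the optimal coupling, using (2.2) and (2.3). This gives sequences of pairs $(y_n,p_n)$, with $p_n\in T_n(y_n)$, of two kinds.

1. For $x\in\Omega$, there are pairs with $y_n\to x$ and $\limsup|p_n|\le|w(x)|$. Indeed, any ball about $x$ eventually has more $\mu_n$-mass than $\gamma_n\{|p|>|w(x)|+\delta\}$.
2. For $p\in\mathbb R^d$, there are pairs with $p_n\to p$ and $y_n$ bounded. If $p=w(x)$, we may also require $\limsup\tau(x)\cdot(y_n-x)\le0$. Indeed, any ball about $p$ eventually has more $\gamma_n$-mass than the excluded values of $y$ have $\mu_n$-mass.

Normalize $U_n$ to vanish at the points $y_n$ given by the first statement for $x=0$. The subgradient inequalities bound $U_n(y_n)$ and $\psi_n(p_n)$ along every bounded sequence of pairs. By convexity, $U_n$ is locally bounded on $\Omega$ and $\psi_n$ is locally bounded on $\mathbb R^d$. Let $U$ and $\psi$ be locally uniform limits along a subsequence. Both vanish at $0$.

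By the first statement, $U$ has at each $x$ a subgradient of length at most $|w(x)|$. By the second, $\psi$ has at $w(x)$ a subgradient $y$ with $\tau(x)\cdot y\le\tau(x)\cdot x$. Integrating along $x_t$ and $w(x_t)$, and using (2.5), gives
$$U(x)\le\int_0^\infty|w(x_t)|^2dt=u(x),\qquad \psi(w(x))\le\int_0^\infty x_t\cdot\tau(x_t)\,dt=x\cdot w(x)-u(x).$$
Since $U(x)+\psi(w(x))\ge x\cdot w(x)$, we have $U=u$. $\square$

## 3. Multivariate normal score approximation

We begin with continuous variables.

**Theorem 3.1.** *In the continuous case, there are smooth functions $u_1=S(\log\det H-a_0)$, $u_2,u_3,\dots$ such that, for every $N$,*
$$T_n(x)=w(x)+\sum_{j=1}^{N-1}\frac{\nabla u_j(x)}{n^j}+O(n^{-N}).$$
*The bound is uniform on compact subsets of $\Omega$ and applies to every element of $T_n(x)$.*

We first localize the problem, in a way that will also serve for lattices. Let $D_0\subset\Omega$ be a compact set whose interior contains $0$ and the compact set of interest. Choose a compact convex $D\subset\Omega$ whose interior contains all paths $x_t$ starting in $D_0$. Let $g\ge0$ be smooth, zero on these paths, and positive on $\partial D$.

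Put $G=u+\lambda Sg$, with $\lambda$ so large that $G>s:=\max_{D_0}u$ on $\partial D$. Then $w\cdot\nabla G\ge|w|^2$. For an integer $m\ge4$ and a small $\varepsilon>0$, let
$$\chi=\varepsilon(G-s)_+^m .$$
This function vanishes on $D_0$ and is positive on $\partial D$.

A *test function* is a function $v$ on $D$ with $H/2\le v''\le2H$ and $|\nabla v(0)|\le1$. We require $v\in C^2$ in the continuous case, and $v\in C^{1,1}$ in the lattice case. In the continuous case, define the residual $R[v]$ by $\gamma_n(\nabla v(A))=\int_Ae^{R[v]}d\mu_n$. A change of variables gives
$$R[v]=-n\big(\tfrac12|\nabla v|^2-I\big)+\log\det v''-\sum_{j<N}a_jn^{-j}+O(n^{-N}),\tag{3.1}$$
where the remainder does not depend on $v$. For test functions $v$ and $v+B$, therefore,
$$R[v+B]-R[v]=-n\nabla v\cdot\nabla B+O\big(|\nabla B|+n|\nabla B|^2+\|B''\|_x\big).\tag{3.2}$$
Here $\|\cdot\|_x$ is the supremum over a ball of radius $C/n$ about $x$.

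Suppose that $\nabla v=w+O(1/n)$ and $v''=H+O(1/n)$, and write $t=(G-s)_+$. Since $|w|\ge c$ where $t>0$, (3.2) gives
$$\pm(R[v\pm\chi]-R[v])\le-cn\varepsilon t^{m-1}+C\varepsilon t^{m-1}+Cn\varepsilon^2t^{2m-2}+C\varepsilon(t+1/n)^{m-2}.$$
Fix $\varepsilon$, depending on $m$, so small that $-H/4\le\chi''\le H/4$ and that half of the first term absorbs the second and third. The other half absorbs the fourth unless $t=O(1/n)$. Together with uniform convexity, this yields
$$\pm(R[v\pm\chi]-R[v])\le Cn^{2-m},\qquad x\cdot\nabla(v\pm\chi)\ge c|x|^2-C|x|/n .\tag{3.3}$$

**Proof of Theorem 3.1.** Put $v=u+\sum_{j=1}^Nu_jn^{-j}$. The coefficient of $n^{-j}$ in (3.1) is $g_j-w\cdot\nabla u_{j+1}$, where $g_j$ is a smooth function determined by $a_j$ and $u,u_1,\dots,u_j$. In particular, $g_0=\log\det H-a_0$. Define $u_{j+1}=S(g_j-g_j(0))$ recursively. Then
$$R[v]=\sum_{j<N}g_j(0)n^{-j}+O(n^{-N}).$$
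Both $\mu_n(D_0)$ and $\gamma_n(\nabla v(D_0))$ are $1-O(e^{-cn})$. Hence every $g_j(0)$ vanishes, and $R[v]=O(n^{-N})$ on $D$.

Fix $M\ge1$ and put $\delta=n^{-M}$. For $\alpha\ge1$, define
$$B=-\delta^{2\alpha+4}(|x|^2+\delta^2)^{-\alpha},\qquad\theta=2\alpha\delta^{2\alpha+4}(|x|^2+\delta^2)^{-\alpha-1}.$$
Then $|B|\le\delta^4$, $\theta\le2\alpha\delta^2$, and
$$\nabla B=\theta x,\qquad B''=\theta\Big\{\mathrm{Id}-\frac{2(\alpha+1)xx^{\mathrm T}}{|x|^2+\delta^2}\Big\}.$$
Let $v^\pm=v\pm\chi\pm B$. Expand (3.1) to first order in $B$ and use the second part of (3.3). For $|x|\ge\delta$, we obtain
$$\pm(R[v^\pm]-R[v\pm\chi])\le\theta(C-c\alpha)+O(n\theta^2).$$
Here $c$ and $C$ depend only on $D$, $H$ and $\nabla u_1(0)$, and $n\theta\to0$. Choose $\alpha$ with $C-c\alpha\le-1$, and then choose $N=m-2>M(2\alpha+4)$. Since $\theta$ is at least a constant multiple of $\delta^{2\alpha+4}$ on $D$,
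$$R[v^+]<0<R[v^-]\qquad\text{on }D\cap\{|x|\ge\delta\}.\tag{3.4}$$

Normalize $U_n(0)=0$. By Lemma 2.3, $U_n-v^+\to-\chi$ uniformly on $D$, so its maximum over $D$ exceeds its maximum over $\partial D$. Suppose that it also exceeds the maximum over $\{|x|\le\delta\}$. Then some set $A=\{U_n-v^+>t\}$ is nonempty and open, and avoids both $\partial D$ and this ball.

Let $x\in A$ and $p\in T_n(x)$. The function
$$y\mapsto v^+(y)+t-U_n(x)-p\cdot(y-x)$$
is negative at $x$ and nonnegative on $D\setminus A$. It has a minimum in $A$, so $p\in\nabla v^+(A)$. By (2.4) and (3.4),
$$\mu_n(A)=\gamma_n(T_n(A))\le\gamma_n(\nabla v^+(A))<\mu_n(A),$$
a contradiction.

Thus $U_n-v^+$ attains its maximum in $\{|x|\le\delta\}$. So does $v^--U_n$, by the same argument with the inclusion $\nabla v^-(A)\subset T_n(A)$. The functions $U_n-v$ vanish at $0$ and are uniformly Lipschitz near $0$. It follows that $|U_n-v|\le C\delta$ on $D_0$.

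For $p\in T_n(x)$ and $x,x+h\in D_0$, this gives $(p-\nabla v(x))\cdot h\le C|h|^2+C\delta$. Taking $|h|=\sqrt\delta$, we find $|p-\nabla v(x)|\le Cn^{-M/2}$. Since $M$ is arbitrary, the theorem follows. $\square$

For the sample mean, $N=2$ gives $\sqrt n\,T_n=r^*+O(n^{-3/2})$, with $r^*$ as in (1.2). The residual bound for $N=1$ shows that $P(\bar X\in A)$ equals the standard normal probability of $r^*(A)$, with relative error $O(n^{-1})$ uniformly over Borel subsets $A$ of a compact subset of $\Omega$.

For lattice variables, $T_n(x)$ is a convex body, and we must determine its shape as well as its position. Define $\mathcal V$ and $\kappa$ as in (1.3).

**Theorem 3.2.** *In the lattice case, $u_1=S(\log\det H-a_0+\kappa)$ is $C^{1,1}$. Uniformly over points $x\in\Lambda_n$ in a compact subset of $\Omega$,*
$$U_n(x)=c_n+u(x)+n^{-1}u_1(x)+O(n^{-2})\tag{3.5}$$
*for suitable constants $c_n$, and, in the Hausdorff distance,*
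$$n\{T_n(x)-w(x)\}=\nabla u_1(x)+H(x)\mathcal V(x)+o(1).\tag{3.6}$$

The facets of $\mathcal V(x)$ can appear and disappear as $x$ varies, so we cannot assume that $\kappa$ is smooth. The first of two lemmas supplies the regularity that remains.

**Lemma 3.3.** *Let $\mathcal K$ be a finite set of primitive integer vectors containing $\pm e_1,\dots,\pm e_d$. For $b\in(0,\infty)^{\mathcal K}$, put $P(b)=\{z:z\cdot k\le b_k\text{ for }k\in\mathcal K\}$. If $h$ is smooth, then $\int_{P(b)}h(z,\zeta)\,dz$ is a $C^{1,1}$ function of $(b,\zeta)$.*

**Proof.** The integral is locally Lipschitz, because a change in one offset adds or removes part of a bounded slab. Its derivatives in $\zeta$ are integrals of the same type.

Its derivative in $b_k$ is $|k|^{-1}$ times the integral over $P(b)\cap\{z\cdot k=b_k\}$. Translate this hyperplane to $k^\perp$. The constraint for $-k$ is inactive there. No other vector of $\mathcal K$ is parallel to $k$, so every other constraint cuts out a half-space of $k^\perp$ with a fixed normal and an offset linear in $b$. The slab argument shows that this integral is also locally Lipschitz. $\square$

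The second lemma identifies the limiting cells.

**Lemma 3.4.** *Fix a positive definite matrix $H$ and a vector $w$, and let $\nu(dz)=e^{-w\cdot z}dz$. For bounded $\phi:\mathbb Z^d\to\mathbb R$, let $P_k(\phi)$ be the set of $z$ for which $l=k$ maximizes*
$$z\cdot l-\tfrac12l^{\mathrm T}Hl-\phi(l),\qquad l\in\mathbb Z^d.$$
*If $\nu(P_k(\phi))=\nu(P_k(0))$ for all $k$, then $\phi$ is constant.*

**Proof.** Let $\mathcal F$ be the set of solutions with $|\phi|\le M$. Each $P_k(\phi)$ lies within a bounded distance of $Hk$ and depends only on values of $\phi$ within a bounded distance of $k$. So $\mathcal F$ is compact under pointwise convergence. It is invariant under translations, because
$$P_k(\phi(\cdot+j))=P_{k+j}(\phi)-Hj$$
and a translation multiplies $\nu$ by a constant.

Fix $j\in\mathbb Z^d$, and let $\phi\in\mathcal F$ maximize $\phi(j)-\phi(0)$, with maximum $a$. Then $\phi'=\phi(\cdot+j)-a$ is a solution with $\phi'\le\phi$ and $\phi'(0)=\phi(0)$.

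Suppose that $\phi'(k)=\phi(k)$. Then $P_k(\phi')\subset P_k(\phi)$. These convex bodies have the same positive measure, so they coincide. If $z\in P_k(\phi)\cap P_l(\phi)$, then $z\in P_k(\phi')$, which forces $\phi'(l)\ge\phi(l)$. Equality therefore spreads from a cell to every cell that touches it.

The cells form a locally finite closed cover of the connected space $\mathbb R^d$, so $\phi'=\phi$. Since $\phi$ is bounded, $a=0$. This holds for both $j$ and $-j$, so every member of $\mathcal F$ is constant. $\square$

**Proof of Theorem 3.2.** For a test function $v$, give each $x\in\Lambda_n\cap D$ the *score* $\ell_x(p)=p\cdot x-v(x)$. Let $L[v](x)$ be the set of $p$ at which $x$ has the highest score, and redefine the residual as
$$R[v](x)=\log\frac{\gamma_n(L[v](x))}{\mu_n\{x\}}.$$
We need it only at points a fixed distance from $\partial D$.

With $z=n(p-\nabla v(x))$, we have
$$n^2(\ell_{x+k/n}-\ell_x)=z\cdot k-b_k,\qquad b_k=n^2\{v(x+k/n)-v(x)\}-n\nabla v(x)\cdot k,\tag{3.7}$$
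and $c|k|^2\le b_k\le C|k|^2$. The constraints $z\cdot k\le b_k$ for $k=\pm e_i$ bound $z$, and so make the constraints for long $k$ redundant. Those for nonprimitive $k$ are redundant by convexity. Hence $L[v](x)=\nabla v(x)+n^{-1}P(b)$ for a fixed set $\mathcal K$, and
$$R[v]=-n\big(\tfrac12|\nabla v|^2-I\big)+F(b,\nabla v,1/n)-a_0-a_1/n+O(n^{-2}),\tag{3.8}$$
where
$$F(b,p,h)=\log\int_{P(b)}e^{-p\cdot z-h|z|^2/2}dz .$$
By Lemma 3.3, $F$ is $C^{1,1}$. The remainder in (3.8) does not depend on $v$, so (3.2) and (3.3) remain valid.

*Step 1: an approximate solution.* Put $b^0_k=k^{\mathrm T}Hk/2$. Then $P(b^0)=H\mathcal V$. The cell $\mathcal V$ is symmetric and has volume one, and $Hw=\tau$. Thus
$$F(b^0,w,0)=\log\det H+\kappa,\qquad e^\kappa=\int_{\mathcal V}\cosh(\tau\cdot y)\,dy=1+\sum_{i,j}\tau_i\tau_jm_{ij},$$
where the functions $m_{ij}$ are $C^{1,1}$ by Lemma 3.3. Since $\tau(0)=0$, the function $\kappa$ is regular. Therefore $u_1$ is regular.

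From now on, $v=u+u_1/n$. Taylor's formula and regularity give
$$b=b^0+n^{-1}\{\text{const}+O(|x|+n^{-1})\},\qquad\nabla v=w+n^{-1}\{\text{const}+O(|x|)\}.$$
Substitute these in (3.8). The terms of order one cancel by (2.6). Since $\nabla F$ is locally Lipschitz, what remains is $nR[v]=c_*+O(|x|+n^{-1})$ for a constant $c_*$.

The cells $L[v](x)$ with $x\in D_0$ cover a fixed ball about $0$. Hence $\int_{D_0}e^{R[v]}d\mu_n=1-O(e^{-cn})$, which forces $c_*=0$. With $\langle x\rangle=(|x|^2+1/n)^{1/2}$, we have shown that
$$|R[v](x)|\le C\langle x\rangle/n .\tag{3.9}$$

*Step 2: comparison functions.* Take $m=4$ and $v^\pm=v\pm\chi\pm\beta n^{-2}\langle x\rangle$. The Hessian of $\langle x\rangle$ is $O(1/\langle x\rangle)$. By (3.2), (3.3) and (3.9),
$$\pm R[v^\pm]\le\frac{C\langle x\rangle^2-c\beta|x|^2+C\beta/n}{n\langle x\rangle},$$
where $c$ and $C$ do not depend on $\beta$. Fix $\beta$ large. For a large constant $C_0$, the cube $Q=\{x\in\Lambda_n:|x|_\infty\le C_0n^{-1/2}\}$ then satisfies
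$$\pm R[v^\pm]<0\ \text{ outside }Q,\qquad\pm R[v^\pm]\le Cn^{-3/2}\ \text{ on }Q.\tag{3.10}$$

*Step 3: level sets.* Normalize $U_n$ so that $U_n-v$ has median zero on $Q$. Then $U_n\to u$ locally uniformly, by Lemma 2.3. Fix one of the two signs, and put
$$\phi=\pm n^2(U_n-v^\pm),\qquad A=A_t=\{x\in\Lambda_n\cap D:\phi(x)>t\},\qquad t\ge0 .$$
At most half of $Q$ lies in $A$. Since $n^{-2}\phi\to-\chi$ uniformly on $D$, the set $A$ stays a fixed distance from $\partial D$.

Scores now refer to $v^\pm$. The *true score* $p\cdot x-U_n(x)$ equals $\ell_x(p)\mp n^{-2}\phi(x)$. We claim that
$$T_n(A)\subset L[v^+](A)\ \text{ for the upper sign},\qquad L[v^-](A)\subset T_n(A)\ \text{ for the lower sign}.\tag{3.11}$$

For the upper sign, suppose that $x\in A$ has the highest true score and $x'$ the highest score. Then $\phi(x')\ge\phi(x)$, so $x'\in A$.

For the lower sign, let $x\in A$ and $p=\nabla v^-(x)+O(1/n)$. On $\partial D$ we have $U_n\ge v^-+c$, so the true score there is smaller than at $x$. By concavity, all maximizers of the true score lie in $D$. One of them is a lattice point $x'$. If $p\in L[v^-](x)$, then $\phi(x')\ge\phi(x)$, so $x'\in A$. This proves (3.11).

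Let $\Delta$ be the larger set in (3.11) minus the smaller. By (2.4), (3.10) and the bound $\mu_n\{x\}\le Cn^{-d/2}$,
$$0\le\gamma_n(\Delta)=\pm\sum_{x\in A}\mu_n\{x\}\big(e^{R[v^\pm](x)}-1\big)\le Cn^{-(d+3)/2}\,|A\cap Q| .\tag{3.12}$$
Also, if $A$ misses $Q$, then $A$ is empty, since otherwise the middle expression would be negative.

We next bound $\gamma_n(\Delta)$ from below. Write $x\sim y$ if $x,y\in\Lambda_n$ both have maximum norm at most $2C_0n^{-1/2}$ and the vector $n(y-x)$ defines a facet of $\mathcal V(0)$. For $x\sim y$ with $x\in A$ and $y\notin A$, let $E_{xy}$ be the set of $p$ at which:

- the scores of $x$ and $y$ exceed all other scores;
- $0<\pm(\ell_x-\ell_y)<n^{-2}\{\phi(x)-\phi(y)\}$.

These sets are disjoint. For the upper sign, $E_{xy}\subset L[v^+](x)$, and on $E_{xy}$ the true score of $y$ exceeds that of every point of $A$. For the lower sign, $E_{xy}$ misses $L[v^-](A)$, and on $E_{xy}$ the true score of $x$ exceeds that of every lattice point of $D\setminus A$. In both cases $E_{xy}\subset\Delta$.

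At these points $x$, the offsets in (3.7) converge uniformly to $k^{\mathrm T}H(0)k/2$. At a relative interior point of a Voronoi facet, exactly two lattice points are nearest. So in the coordinate $z$, the set $E_{xy}$ contains a slab of volume at least $c\min\{1,\phi(x)-\phi(y)\}$. On this slab $p=O(n^{-1/2})$, so the density of $\gamma_n$ with respect to $dz$ is at least $cn^{-d/2}$. Now (3.12) gives
$$\sum_{x\sim y,\ \phi(y)\le t<\phi(x)}\min\{1,\phi(x)-\phi(y)\}\le Cn^{-3/2}|A_t\cap Q| .$$

Integrate over $t\in[s,s+1]$, where $s\ge0$. With $\bar\phi=\min\{1,(\phi-s)_+\}$, we obtain
$$\sum_{x\sim y}\{\bar\phi(x)-\bar\phi(y)\}^2\le Cn^{-3/2}|A_s\cap Q| .$$
The facet vectors generate $\mathbb Z^d$, because the Voronoi tiling is connected through facets. Each nearest-neighbor edge of $Q$ is therefore bridged by a translate of one of $d$ fixed paths. So the same bound, with a larger constant, holds for the sum over nearest-neighbor edges of $Q$.

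The cube $Q$ has $O(\sqrt n)$ points on a side, and $\bar\phi$ vanishes on at least half of it. The discrete Poincaré inequality bounds $\sum_Q\bar\phi^2$ by $Cn$ times the nearest-neighbor sum. Hence
$$|A_{s+1}\cap Q|\le Cn^{-1/2}|A_s\cap Q| .$$
Since $|Q|=O(n^{d/2})$, the set $A_{d+1}$ misses $Q$, and so is empty. Thus $\phi\le d+1$ for both signs. On $D_0$ we have $v^\pm=v+O(n^{-2})$, and (3.5) follows.

*Step 4: the cells.* Let $x_n\in\Lambda_n$ tend to an interior point $x$ of $D_0$. By Step 3, the functions
$$\phi_n(k)=n^2(U_n-v)(x_n+k/n)$$
converge pointwise, along a subsequence, to a bounded function $\phi$ on $\mathbb Z^d$.

Fix $k$ and put $y=x_n+k/n$. Suppose that $y$ has the highest true score at $p$ among the points of $\Lambda_n\cap D_0$. Comparison with its nearest neighbors gives $p=\nabla v(y)+O(1/n)$. By Lemma 2.3 and the strict convexity of $u$, every maximizer of the true score then lies in $D_0$. One maximizer is a lattice point, so $p\in T_n(y)$. Thus $T_n(y)$ is determined by the points of $\Lambda_n\cap D_0$.

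In the coordinate $z=n(p-\nabla v(x_n))$, only a fixed finite set of constraints matters, by (3.7) and the boundedness of $\phi_n$. So $T_n(y)$ and $L[v](y)$ converge in measure to the sets $P_k(\phi)$ and $P_k(0)$ of Lemma 3.4, with $H=H(x)$ and $w=w(x)$. The density of $\gamma_n$ is proportional to $e^{-w(x)\cdot z+o(1)}$ on bounded sets. The ratio of the masses of the two cells is $e^{-R[v](y)}$, which tends to one by (3.9).

Lemma 3.4 now shows that $\phi$ is constant. The offsets that define $n\{T_n(x_n)-\nabla v(x_n)\}$ therefore converge to those of $H(x)\mathcal V(x)$. The sequence $x_n$ was arbitrary and this polytope depends continuously on $x$, so (3.6) holds uniformly. $\square$

The two theorems give the quantile inequality of [19] for the optimal coupling in every dimension.

**Corollary 3.5.** *Let $X$ satisfy either condition stated after (2.2). Let $(\bar X,W)$ be the optimal coupling of $\bar X$ with a standard normal vector $W$. There are $C,\varepsilon>0$ such that, for large $n$, almost surely on $\{|W|\le\varepsilon\sqrt n\}$,*
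$$|W-\sqrt n\,w(\bar X)|\le Cn^{-1/2},\qquad|n\bar X-\sqrt n\,\Sigma^{1/2}W|\le C(1+|W|^2).$$

**Proof.** We have $W/\sqrt n\in T_n(\bar X)$. By Lemma 2.3, for small $\varepsilon$ the event confines $\bar X$ to a compact subset of $\Omega$. Theorems 3.1 and 3.2 give the first bound. The second follows because $w(x)=\Sigma^{-1/2}x+O(|x|^2)$ and $|x|\le C|w(x)|$ on this compact set. $\square$

By (3.6), the order of the first bound cannot be improved for lattice variables, whatever function of $\bar X$ replaces $w$.

## 4. Multivariate conditional normal score approximation

In a canonical exponential family, nuisance parameters are removed by conditioning on their sufficient statistics. Let $(X,Z)\in\mathbb R^d\times\mathbb R^{d'}$ satisfy the conditions previously placed on $X$, except that its mean is arbitrary. Write $K(\tau,\zeta)$ for its cumulant generating function, $J$ for the convex conjugate of $K$, and $\Omega_J$ for the interior of the convex hull of the support.

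Fix $z$ in the projection of $\Omega_J$, and let $\zeta_0$ solve $\nabla_\zeta K(0,\zeta_0)=z$. The function $J(\cdot,z)$ is minimized at $\nabla_\tau K(0,\zeta_0)$. Translate $X$ so that this point is $0$, and put
$$\Omega=\{x:(x,z)\in\Omega_J\},\qquad I(x)=J(x,z)-J(0,z).$$
Let $\mu_n$ be the law of $\bar X$ given $\bar Z=z$. In the continuous case, use the continuous version of the joint density, which exists for large $n$. In the lattice case, let $n\to\infty$ through values for which $z$ is attainable.

**Lemma 4.1.** *These $I$ and $\mu_n$ satisfy the assumptions of Section 2, with*
$$a_0(x)=\frac12\log\frac{\det K_{\zeta\zeta}(0,\zeta_0)}{\det K''(\tau,\zeta)},\qquad(\tau,\zeta)=\nabla J(x,z).$$

**Proof.** Let $x\to b\in\partial\Omega$. Then $|\nabla J(x,z)|\to\infty$, and every limiting direction of $\nabla J$ is an outer normal to $\Omega_J$ at $(b,z)$. Such a normal has a nonzero $x$-component, since $(0,z)$ is an interior point. Hence $|\nabla I(x)|\to\infty$. The other properties of $I$ are inherited from $J$.

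Let $h_n$ be the joint density of $(\bar X,\bar Z)$, or $n^{d+d'}$ times the joint mass function. Fourier inversion bounds its exponentially tilted versions by $Cn^{(d+d')/2}$, uniformly for tilts in a compact set. Use the tilt $(\tau+n^{-1/2}e,\zeta)$, where $e$ is a unit vector in the direction of $y-x$. This gives
$$e^{n\tau\cdot(y-x)}h_n(y,z)\le Cn^{(d+d')/2}\exp\{-nJ(x,z)-\sqrt n\,|y-x|\}.$$
By the joint saddlepoint expansion, the constant that normalizes $h_n(\cdot,z)$ is at least $e^{-nJ(0,z)-o(n)}$. These two bounds prove (2.1).

Consequently, only a neighborhood of $0$ contributes to the normalizing constant, up to an exponentially small relative error. Laplace's method, preceded by Poisson summation in the lattice case, expands this constant in powers of $1/n$. Dividing the joint expansion by it gives (2.2). The formula for $a_0$ follows from
$$\det I''(0)=\det J''(0,z)\,\det K_{\zeta\zeta}(0,\zeta_0).\qquad\square$$

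Theorems 3.1 and 3.2 therefore hold for the conditional law. When $d=1$, they give the $r^*$ form of the double saddlepoint approximation of [25].

## 5. Three examples

In the first example, $d=1$. Here $w$ is the usual signed root, $H=\tau/w$ and $\mathcal V=[-\frac12,\frac12]$. In the lattice case, $e^\kappa=2\sinh(\tau/2)/\tau$. In both cases, (2.6) gives
$$wu_1'=\log\{\rho(\tau)\sqrt{K''(\tau)}/w\},$$
so (1.2) reduces to (1.1). The endpoints of the interval in (3.6) correspond to evaluating $r^*$ at $x\pm1/(2n)$. Both parts of the classical continuity correction thus come from the cell $\mathcal V$.

For independent coordinates, $H$ is diagonal and $\mathcal V$ is a cube. Then $w=\hat w$, and $e^\kappa=\prod_j\rho(\tau_j)/\tau_j$ is the lattice factor that appears in [17].

The second example concerns the center of a continuous distribution. Use orthonormal coordinates in which $\Sigma=\operatorname{diag}(\sigma_i^2)$, and let $K_{ijk}$ be the third cumulants. Matching cubic terms in $|\nabla u|^2=2I$, and then linear terms in (2.6), gives
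$$\partial_{ijk}u(0)=-\frac{K_{ijk}}{\sigma_i\sigma_j\sigma_k(\sigma_i\sigma_j+\sigma_j\sigma_k+\sigma_k\sigma_i)},\qquad\partial_ku_1(0)=\sum_i\frac{K_{iik}}{2\sigma_i\sigma_k(\sigma_i+2\sigma_k)}.$$
A transport median of $\bar X$ is a point $x$ with $0\in T_n(x)$. By Theorem 3.1, its coordinates are
$$x_k=-\frac1{2n}\sum_i\frac{K_{iik}}{\sigma_i(\sigma_i+2\sigma_k)}+O(n^{-2}).$$

The first example of [17] is $(E_1+E_2,E_2+E_3)$, with independent standard exponential $E_i$. Along the directions $(1,1)$ and $(1,-1)$, we have $\sigma_1=\sqrt3$, $\sigma_2=1$, $K_{111}=5\sqrt2$, $K_{122}=\sqrt2$ and $K_{112}=K_{222}=0$. In the original coordinates, both entries of the median are
$$2-\frac1{2n}\Big(\frac59+\frac1{1+2\sqrt3}\Big)+O(n^{-2})\approx2-\frac{0.390}n .$$
The marginal medians are $2-1/(3n)+O(n^{-2})$.

The third example is the lattice example of [17], in which the $E_i$ are independent binomial variables with common parameters. The matrix $H(0)=\Sigma^{-1/2}$ is proportional to
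$$\begin{pmatrix}1&\sqrt3-2\\ \sqrt3-2&1\end{pmatrix}.$$
The facet vectors are $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$. So $\mathcal V(0)$ is the hexagon with vertices
$$\pm(a,-a),\qquad\pm(1-a,a),\qquad\pm(a,1-a),\qquad a=\frac{3+\sqrt3}{12}.$$
Its mixed moment is
$$\int_{\mathcal V(0)}y_1y_2\,dy=\frac{1-4a^2}{12}=\frac{4-\sqrt3}{72}.$$
Thus the expansion of $\kappa$ at the mean contains the term $(4-\sqrt3)\tau_1\tau_2/72$, which is absent from $\sum_j\log\{\rho(\tau_j)/\tau_j\}$. The product factor is the right one for the orthant inversion integrals of [17]. If it were used in (1.2), however, there would be fixed points $x$, arbitrarily near the mean, at which the cell is misplaced by a nonvanishing fraction of its diameter.
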